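# Thompson Sampling Competes with Every Policy in Contextual Pricing with Biased Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual pricing with linear demand and Gaussian noise, where the seller holds a sales log from a market that has since shifted by an unknown amount. No policy is best for all shifts, and existing guarantees give a rate for one policy under one description of the shift. We show that a single algorithm covers every description. When customers share one price sensitivity, Thompson sampling has Bayes regret at most $(2+\varepsilon)\,\mathrm{OPT}+\mathcal O(\varepsilon^{-3}\log T)$, where $\mathrm{OPT}$ is the regret of the Bayes-optimal policy. The bound is uniform over all joint priors on the old and new markets, all offline designs and all horizons, and the factor 2 is tight. For general price elasticity, a variant has a factor proportional to the leverage of the elasticity features. Two consequences follow. First, every policy is matched at all parameter values simultaneously, up to the same factor and additive term, by Thompson sampling with some prior. Second, an explicit prior attains the known-bias minimax rate up to logarithms without a bias bound, at every size of the shift and on average over its direction.

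## 1 Introduction

A seller who prices by customer features must learn demand from its own sales, and it pays for each experiment in lost revenue [2, 16]. An old sales log can replace some of these experiments [6], but the market that produced the log has usually moved. Zhang, Zhu and Xie [24] formalized this as *contextual online pricing with biased offline data* (CB-OPOD). Given a bound $V$ on the shift, they obtain the minimax rate $\sqrt T\wedge(V^2T+T/\lambda_{\min}(\hat\Sigma))$ up to logarithmic and dimension factors, where $\hat\Sigma$ is the offline Gram matrix. Without such a bound, they show that the worst case remains $\sqrt T$. They then propose a family of policies, RCO3, indexed by $a<1/2$. Its guarantee is $T^a$ for tiny shifts and rises to $T^{1-a}$ for intermediate ones, and no admissible choice of $a$ dominates the others.

A seller's knowledge of the shift is rarely just a radius. The seller may believe that the market probably has not moved, that only a few coefficients changed, or that demand fell while price sensitivity stayed fixed. Each belief calls for a different trade-off, and each would seem to need its own algorithm and its own lower bound.

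We treat all these trade-offs together. We compare one algorithm directly with an arbitrary competitor, without computing the regret of either. The algorithm is Thompson sampling (TS) [22], with a prior on the *pair* of offline and online parameters.

### 1.1 Main contributions

**A comparison theorem.** Suppose that, at every posterior, a policy collects at least $1/K$ times as much Fisher information per unit of regret as any other pricing rule, in every direction. Theorem 1 shows that its Bayes regret is then at most $(1+\varepsilon)K$ times the optimum, plus $\mathcal O(\varepsilon^{-3}\log T)$. The prior may be discrete, singular, arbitrarily correlated, or dependent on $T$.

**Algorithm design and analysis.**

1. For *scalar price elasticity*, unmodified TS satisfies the condition with $K=2\chi$, where $\chi$ is the ratio of the largest to the smallest elasticity feature in absolute value (Theorem 2). With a common price sensitivity, $K=2$ in every dimension, and this is tight (Theorem 3). To our knowledge this is new even without contexts or offline data.
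2. For *general price elasticity*, TS with occasional probes satisfies it with $K=\mathcal O(\kappa)$, where $\kappa$ is the largest leverage of the elasticity features (Theorem 4). Neither algorithm admits a dimension-free factor here (Theorem 5).

**Robustness results.** Theorem 6 shows that these algorithms form an approximately complete class: any trade-off across shifts that some policy attains is attained, up to the losses above, by a choice of prior. Theorem 7 gives an explicit prior that needs no bias bound and, on average over the direction of the shift, has no peak above $\tilde{\mathcal O}(\sqrt T)$.

| Result | Information on the shift | Criterion | Regret |
|---|---|---|---|
| GCO3 [24] | bound $V$ | worst case | $\tilde{\mathcal O}(\rho(V))$ |
| RCO3 [24] | none | each shift | $\tilde{\mathcal O}(T^a)$ to $\tilde{\mathcal O}(T^{1-a})$ |
| Theorems 2, 4 | any prior | Bayes | $(1+\varepsilon)K\cdot\mathrm{OPT}+\mathcal O_\varepsilon(\log T)$ |
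| Theorem 6 | any target policy $\pi$ | each instance | $(1+\varepsilon)K\cdot R^\pi+\mathcal O_\varepsilon(\log T)$ |
| Theorem 7 | none | random shift, every radius $V$ | $\tilde{\mathcal O}(\rho(V))$ |

*Table 1. Here $\rho(V)=\sqrt T\wedge(1+V^2T+T/\lambda_{\min}(\hat\Sigma))$. The upper bounds of [24] allow sub-Gaussian noise, while ours assume Gaussian noise.*

### 1.2 Related work

**Online learning with biased offline data.** Bu, Simchi-Levi and Xu [6] study pricing with unbiased logs. Biased logs are treated through bounds on the bias in multi-armed bandits [9], pricing [24] and linear contextual bandits [12]. A wrong prior can hurt TS [21], and the experiments in [24] show this for a prior fitted directly to the log. By Theorem 6, changing the prior is enough to repair such failures.

**Online pricing.** The $\sqrt T$ rate is established in [2, 5, 16], and its dependence on dimension is refined in [8, 25]. The lower bounds in [5, 16] rest on the fact that information about the slope must be paid for in regret. Our efficiency condition is a two-sided matrix form of that fact. Bayesian pricing goes back to Rothschild [18]. Regret rates are known for particular priors, such as binary [14] and Gaussian [3] ones.

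**Comparison with the optimal policy.** The closest result in form is due to Sellke and Valiant [20], who prove a conjecture of Guha and Munagala [11]. For independent arms, TS selects a suboptimal arm at most twice as often in expectation as any other policy. Their proof also compares Bellman recursions one step at a time. In our setting the loss is revenue, the actions form a continuum, and each price is informative about all the others. Qu, Namkoong and Zeevi [17] relate TS to the optimal policy for a squared-regret objective. The information ratio [19] bounds regret by entropy, which does not give a comparison with the optimum for a given prior.

Our proofs use the comparison of Gaussian experiments [4, 13] and the shift argument behind follow-the-perturbed-leader [15]. Theorem 6 follows the logic of Wald's complete class theorem [23] and of minimax duality for bandits [7].

### 1.3 Notations

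We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\wedge,\vee$ for minimum and maximum. The set $\mathcal P(S)$ of probability measures on a compact set $S$ carries the weak topology. The constant $C$ may change from line to line. It depends only on the online model of Section 2 and on $K$, and **never on the prior, the offline data, the competing policy, $\varepsilon$ or $T$**.

## 2 Problem setup and preliminaries

**Online model.** We use the model of [24]. In period $t=1,\dots,T$, the seller sees an i.i.d. context $z_t=(x_t,y_t)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, posts a price $p_t$, and observes
$$D_t=\phi(z_t,p_t)^\top\theta+\xi_t,\qquad \phi(z,p)=(x,py).$$
The parameter $\theta=(\alpha,\beta)\in\Theta\subset\mathbb R^d$ is unknown, and $d=d_1+d_2$.

**Assumption 1.** The set $\Theta$ and the context set are compact. The matrices $\mathbb E[xx^\top]$ and $\mathbb E[yy^\top]$ are positive definite. There are positive constants such that $l_\alpha\le\alpha^\top x\le u_\alpha$ and $l_\beta\le w_\theta(z):=-\beta^\top y\le u_\beta$ for all $\theta$ and $z$.

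The optimal price $p^*_\theta(z)=\alpha^\top x/(2w_\theta(z))$ lies in $[l,u]$, where $l=l_\alpha/(2u_\beta)$ and $u=u_\alpha/(2l_\beta)$. This interval can be widened by loosening $l_\alpha$ and $u_\alpha$. We take $l<u$ and require all online prices to lie in $[l,u]$.

**Offline data model.** The log consists of $N\ge0$ fixed pairs $(\hat z_n,\hat p_n)$ with demands $\hat D_n=\hat\phi_n^\top\theta'+\hat\xi_n$, where $\hat\phi_n=\phi(\hat z_n,\hat p_n)$ and $\theta'\in\Theta$ is unknown. Its Gram matrix $\hat\Sigma=\sum_n\hat\phi_n\hat\phi_n^\top$ is arbitrary.

**Assumption 2.** All noise variables are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the contexts, and $\sigma>0$ is known.

**Pricing policies and performance metrics.** A policy chooses $p_t$, possibly at random, from the log, the online history and $z_t$. It may know $T$ and the context distribution. Its expected loss of revenue is
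$$R^\pi_{\theta',\theta}(T)=\mathbb E\sum_{t=1}^T w_\theta(z_t)\big(p_t-p_\theta^*(z_t)\big)^2 .$$
For a prior $\mu\in\mathcal P(\Theta^2)$ on $(\theta',\theta)$, put
$$R_\mu^\pi(T)=\int R^\pi_{\theta',\theta}(T)\,d\mu,\qquad \mathrm{OPT}_\mu(T)=\inf_\pi R^\pi_\mu(T).$$

A *rule* $q$ is a Markov kernel from contexts to $[l,u]$, and $\mathbb E_q$ averages over the context and the price. A *posterior policy* $\hat\pi$ is a measurable assignment of a rule $q_\nu$ to each $\nu\in\mathcal P(\Theta)$. With prior $\mu$, it plays $q_{\nu_{t-1}}$ in period $t$, where $\nu_t$ is the posterior of $\theta$ given the log and the first $t$ periods. We call the resulting policy $\hat\pi(\mu)$.

**A comparison theorem.** The information of a rule, and its regret with the curvature frozen at $\vartheta\in\Theta$, are
$$M(q)=\mathbb E_q[\phi\phi^\top],\qquad r^\vartheta_\nu(q)=\int\mathbb E_q\big[w_\vartheta(z)(p-p^*_\theta(z))^2\big]\,\nu(d\theta).$$
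For $K\ge1$, we call a posterior policy *$K$-efficient* if
$$r_\nu^\vartheta(q_\nu)\,M(q)\ \preceq\ K\,r^\vartheta_\nu(q)\,M(q_\nu)\qquad\text{for all }\vartheta,\ \nu,\ q.\tag{1}$$

**Theorem 1.** *Under Assumptions 1 and 2, let $\hat\pi$ be $K$-efficient. For every prior $\mu$, offline design, $T\ge2$ and $\varepsilon\in(0,1]$,*
$$R_\mu^{\hat\pi(\mu)}(T)\le(1+\varepsilon)K\cdot\mathrm{OPT}_\mu(T)+C\varepsilon^{-3}\log T.\tag{2}$$

Condition (1) involves a single period, whereas $\mathrm{OPT}$ is the value of a dynamic program over posteriors. Appendix B explains how the two are connected, and Appendices C and D give the proof. Assumptions 1 and 2 remain in force for the rest of the paper.

## 3 Scalar price elasticity

Let $d_2=1$ and $\chi=\max|y|/\min|y|$, so that $\chi\le u_\beta/l_\beta$. The common-sensitivity model $D=\alpha^\top x+\beta p+\xi$ has $\chi=1$.

### 3.1 Thompson sampling: upper and lower regret bounds

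> **Algorithm 1 (TS).** Input: a prior $\mu$ on $(\theta',\theta)$ and the log.
>
> Let $\nu_0$ be the posterior of $\theta$ given the log. For $t=1,2,\dots$:
> 1. Observe $z_t$, draw $\tilde\theta\sim\nu_{t-1}$, and post $p^*_{\tilde\theta}(z_t)$.
> 2. Observe $D_t$ and update the posterior to $\nu_t$.

**Theorem 2.** *If $d_2=1$, Algorithm 1 is $2\chi$-efficient, so (2) holds with $K=2\chi$. In particular, writing $\mathrm{OPT}=\mathrm{OPT}_\mu(T)$,*
$$R_\mu^{\mathrm{TS}(\mu)}(T)\le2\chi\,\mathrm{OPT}+C\big(\mathrm{OPT}^{3/4}\log^{1/4}T+\log T\big).$$

To see where the 2 comes from, drop the contexts and take unit curvature. Let $\bar p$ and $v$ be the posterior mean and variance of the optimal price. A price $p$ has regret $v+(p-\bar p)^2$. Its leverage relative to the TS design is $1+(p-\bar p)^2/v$, so this many periods of TS supply at least the information of $p$ in every direction. Each such period costs $2v$. Together they cost exactly twice the regret of $p$.

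The theorem also bounds the value of planning. TS uses neither the horizon nor the context distribution, and the optimal policy gains at most a factor $2\chi$ from both, up to the additive term. One can therefore appraise a given log under a given prior by simulating TS.

**Lower bound.** The factor 2 cannot be reduced.

**Theorem 3.** *There is a model with $d_1=d_2=\chi=1$, and a sequence of priors $\mu_T$, for which the Bayes regret of TS is both $\Omega(T^{1/3})$ and at least $(2-o(1))\,\mathrm{OPT}_{\mu_T}(T)$.*

Theorems 2 and 3 are proved in Appendices E and F.

## 4 General price elasticity

When $d_2>1$, a context whose optimal price is well known can still be a cheap place to learn about other contexts. TS hardly varies its price there, so (1) can fail. We restore (1) by spreading exploration across contexts.

### 4.1 Thompson sampling with probes: upper and lower regret bounds

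> **Algorithm 2 (PTS).** Proceed as in Algorithm 1, replacing step 1 by the following.
> 1. Observe $z_t$. Draw $\tilde\theta,\theta_1,\theta_2\sim\nu_{t-1}$ and a fresh context $z'$, all independently.
> 2. With probability $(p^*_{\theta_1}(z')-p^*_{\theta_2}(z'))^2/(u-l)^2$, *probe* by posting a uniform price from $\{l,u\}$. Otherwise post $p^*_{\tilde\theta}(z_t)$.

The algorithm needs one unlabeled context per period and has no tuning parameter. Let $\kappa=\max_y y^\top\mathbb E[yy^\top]^{-1}y$. For example, $\kappa=d_2$ for $d_2$ equally likely customer segments.

**Theorem 4.** *Algorithm 2 is $K$-efficient with $K=6\kappa u_\beta/l_\beta$, so it satisfies (2).*

**Lower bound.** For both algorithms, the factor must grow with $d_2$.

**Theorem 5.** *For every $k\ge2$ there is a model with $d_2=\kappa=k$ and $u_\beta/l_\beta=2$ that has the following property. For every $T\ge k^2$, some prior has $\mathrm{OPT}\le C_0\sqrt{T/k}\,\log k$, while Algorithms 1 and 2 both have Bayes regret at least $\sqrt T/128$. Here $C_0$ is universal.*

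The proofs are in Appendices E and F.

### 4.2 Robustness

We now stop assuming that the prior is correct. In this subsection, $\hat\pi$ is either Algorithm 1 with $d_2=1$ or Algorithm 2, and $K$ is the corresponding factor.

**Theorem 6 (Complete class).** *Fix the online model, the offline design, $T\ge2$ and $\varepsilon\in(0,1]$. For every policy $\pi$ there is a prior $\mu$ such that*
$$R^{\hat\pi(\mu)}_{\theta',\theta}(T)\le(1+\varepsilon)K\,R^\pi_{\theta',\theta}(T)+C\varepsilon^{-3}\log T\qquad\text{for all }(\theta',\theta)\in\Theta^2 .$$

The competitor may be any of the policies of [24], with any tuning. It may also be a minimax policy for bounded shifts, for sparse shifts, or for any other class. With a common price sensitivity, the whole Pareto frontier of regret functions is thus traced by TS, up to a factor $2+\varepsilon$ and a logarithmic term. The proof, in Appendix G, finds the prior by a fixed-point argument.

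For one natural goal we can write the prior down. Let $\mathbb B$ be the unit ball of $\mathbb R^d$. Fix $V_0>0$ and a distribution of $\theta'$ under which $\theta'+V_0\mathbb B\subseteq\Theta$ almost surely. For $V\le V_0$, let $\mu_V$ be the law of $(\theta',\theta'+V\omega)$, where $\omega$ is uniform on $\mathbb B$ and independent of $\theta'$. Put $V_j=2^{-j/d}V_0$, and let $J\ge0$ be the first index with $V_J\le T^{-3/2}$. With $\rho$ as in Table 1, define
$$\mu^\star\ \propto\ \sum_{j=0}^J\frac{\mu_{V_j}}{\rho(V_j)}.$$

**Theorem 7.** *Simultaneously for all $V\in[0,V_0]$,*
$$R^{\hat\pi(\mu^\star)}_{\mu_V}(T)\le C\Big(\sqrt T\wedge\Big(1+V^2T+\frac T{\lambda_{\min}(\hat\Sigma)}\Big)\Big)\log^2T .$$

Up to logarithms, this is the rate that [24] obtain when $V$ is known. The reason is that a typical shift changes demand at the prices the seller already wants to charge, so its size is revealed without experiments.

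Some averaging is necessary. By the two-point argument behind [24, Theorem 2], a policy with regret $\tilde{\mathcal O}(\sqrt T)$ at *every* shift pays $\tilde\Omega(\sqrt T)$ at an interior parameter even when the shift is zero. Theorem 7 shows that the directions responsible are too rare to affect the average rate. Its proof is in Appendix H.

## 5 Conclusion

In Gaussian linear pricing, deciding how to use a biased log reduces to choosing a prior. With a common price sensitivity, TS then loses a factor of about 2 against any policy, and this factor is tight.

Several questions remain. Our argument needs Gaussian noise and exact posterior samples, and the prior in Theorem 6 is not constructed. For $k$ equally likely segments, the factor of Algorithm 2 is only located between orders $\sqrt k/\log k$ and $k$. We also do not know whether unmodified TS has a finite factor when $d_2>1$.

## A Additional notations

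Let $L$, $y_{\max}$ and $\theta_{\max}$ bound $\|\phi(z,p)\|$, $\|y\|$ and $\|\theta\|$. Every one-period loss is at most $\bar\ell=u_\beta(u-l)^2$. Since $w_\theta\ge l_\beta$, the price $p^*_\theta(z)$ is $C$-Lipschitz in $\theta\in\Theta$.

Let $q_0$ post a uniform price from $\{l,u\}$, and let $M_0=M(q_0)$. For a vector $(a,b)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$,
$$(a,b)^\top M_0(a,b)=\mathbb E\Big(a^\top x+\tfrac{l+u}2\,b^\top y\Big)^2+\tfrac{(u-l)^2}4\,\mathbb E(b^\top y)^2.\tag{3}$$
Hence $\lambda_0:=\lambda_{\min}(M_0)>0$.

In Appendices C and D we fix $K$ and $\varepsilon$, and set
$$\eta=\frac{\varepsilon}{40K},\qquad d'=\frac{d(d+1)}2,\qquad \Lambda=\frac{8d'L^2}\eta,\qquad\zeta=\eta\Big(\frac\sigma{\sqrt\Lambda}\wedge\frac{l_\beta}{y_{\max}}\Big).$$

## B Technical challenges and highlights

Condition (1) suggests simulating the competitor slowly from the data of $\hat\pi$. There are two obstacles. First, (1) concerns expected information, while the realized information is rank one and may arrive only on rare occasions. Second, the design of $\hat\pi$ depends on past noise, so a larger realized Gram matrix does not by itself give a more informative experiment.

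We use a potential argument with three steps.

1. We define a relaxed problem in which time is divisible and each rule delivers exactly its expected information. In that problem the slow simulation is valid (Lemma 2).
2. We smooth its value by granting a *random amount* of free information. Realized and expected information then have the same value, up to $\eta$ times the regret of the rule (Lemma 3). This error is relative, so it can be summed over any horizon.
3. The free information has little effect once the posterior is concentrated (Lemma 4). Reaching that point costs $\mathcal O(\varepsilon^{-3}\log T)$ regret, however many periods it takes (Appendix D).

## C Preliminaries

In this appendix there is no offline data, and $\vartheta\in\Theta$ is fixed. Put
$$\ell_\theta(q)=\mathbb E_q\big[w_\vartheta(z)(p-p^*_\theta(z))^2\big],\qquad r_\nu(q)=\int\ell_\theta(q)\,\nu(d\theta).$$
We write $r(q)$ for the continuous affine function $\nu\mapsto r_\nu(q)$.

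### C.1 Gaussian experiments

Let $\mathcal K$ be the class of bounded, nonnegative, concave, upper semicontinuous functions on $\mathcal P(\Theta)$. It is closed under sums and infima. We extend functions on $\mathcal P(\Theta)$ to finite measures by positive homogeneity.

For $A\succeq0$, let $f^A_\theta$ be the density of $Y\sim\mathcal N(A^{1/2}\theta,\sigma^2I)$. Define
$$P_AF(\nu)=\int F\big(f^A_\cdot(Y)\,\nu\big)\,dY .$$
This is the expected value of $F$ at the posterior given $Y$. The operator $P_A$ is linear and order preserving.

**Lemma 1.** *We have $P_AP_B=P_{A+B}$ and $P_Ar(q)=r(q)$. If $F\in\mathcal K$ and $0\preceq A\preceq B$, then $P_AF\in\mathcal K$ and $P_BF\le P_AF\le F$.*

*Proof.* A Gaussian linear experiment with Gram matrix $A$ has likelihood proportional to $\exp((\theta^\top Z-\theta^\top A\theta/2)/\sigma^2)$, where $Z\sim\mathcal N(A\theta,\sigma^2A)$. These statistics add over independent experiments, which gives the first identity.

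The posterior has mean $\nu$, so $P_A$ fixes continuous affine functions. Each $F\in\mathcal K$ is an infimum of such functions, hence $P_AF\le F$. It follows that $P_BF=P_AP_{B-A}F\le P_AF$.

The map $\nu\mapsto f^A_\cdot(Y)\nu$ is linear and continuous, and $\sup_\theta f^A_\theta(Y)$ is integrable. So $P_AF$ is concave, and it is upper semicontinuous by Fatou's lemma. ∎

A demand observation at $\phi$ is such an experiment with Gram matrix $\phi\phi^\top$. The expected value of $F$ after one real period under rule $q$ is therefore
$$S_qF:=\mathbb E_q[P_{\phi\phi^\top}F].$$

### C.2 A relaxed benchmark

For real $n\ge0$, define functions in $\mathcal K$ by
$$W_n^1=n\inf_qr(q),\qquad W_n^{k+1}=\inf_{q,\ 0\le s\le n}\big\{s\,r(q)+P_{sM(q)}W^k_{n-s}\big\}.$$
Taking $s=0$ shows that $W^{k+1}_n\le W^k_n$. Let $W_n=\inf_kW_n^k\in\mathcal K$, and note that $W_0=0$.

**Lemma 2.**

1. *$W_n^k$ and $W_n$ are nondecreasing in $n$.*
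2. *$W_n\le s\,r(q)+P_{sM(q)}W_{n-s}$ for all $q$ and $0\le s\le n$.*
3. *Suppose $M\succeq0$ and numbers $\lambda(q)\in(0,1]$ satisfy $\lambda(q)M(q)\preceq M$ for all $q$. Put $\Gamma=\inf_q\lambda(q)r(q)\in\mathcal K$. Then*
$$W_n\ge P_{aM}(W_{n-a}+a\Gamma)\qquad\text{for }0\le a\le n .$$

*Proof.* (1) Use induction on $k$, the case $k=1$ being clear. Let $n\le n'$, and consider a term $(q,s)$ in the infimum defining $W^{k+1}_{n'}$. If $s\le n$, it is at least the corresponding term for $n$, by induction. If $s>n$, it is at least $n\,r(q)\ge W_n^1\ge W_n^{k+1}$.

(2) Let $k\to\infty$ in the recursion and use bounded convergence.

(3) We prove the inequality with $W_n^k$ on the left, for all $n$ and $a$, by induction on $k$. The function $W_n^k$ is an infimum of terms
$$U=s\,r(q)+P_{sM(q)}W^{k-1}_{n-s},$$
where for $k=1$ we take $s=n$ and $W^0_0=0$. Write $\lambda=\lambda(q)$.

*Case 1: $s\ge\lambda a$.* This case includes $k=1$. Split the step at time $\lambda a$ and apply part (2):
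$$\begin{aligned}U&\ge\lambda a\,r(q)+P_{\lambda aM(q)}\big[(s-\lambda a)r(q)+P_{(s-\lambda a)M(q)}W_{n-s}\big]\\&\ge a\Gamma+P_{\lambda aM(q)}W_{n-\lambda a}\ \ge\ P_{aM}(a\Gamma+W_{n-a}).\end{aligned}$$
The last inequality uses part (1), Lemma 1 and $\lambda M(q)\preceq M$.

*Case 2: $s<\lambda a$.* Put $b=s/\lambda\in[s,a)$. Then $s\,r(q)\ge b\Gamma$ and $sM(q)\preceq bM$. By part (1), Lemma 1 and the induction hypothesis,
$$U\ge b\Gamma+P_{bM}W^{k-1}_{n-b}\ge b\Gamma+P_{aM}\big(W_{n-a}+(a-b)\Gamma\big)\ge P_{aM}(W_{n-a}+a\Gamma).\qquad∎$$

### C.3 Smoothing by random information

Let $\mathcal B(a,b)=\{A:aI\preceq A\preceq bI\}$. In the $d'$-dimensional space of symmetric matrices, its volume is proportional to $(b-a)^{d'}$. Put $\mathcal B=\mathcal B(0,\Lambda)$ and
$$\widetilde W_n=\frac1{|\mathcal B|}\int_{\mathcal B}P_AW_n\,dA .$$

**Lemma 3.** *For all $n$ and $q$, we have $\big|S_q\widetilde W_n-P_{M(q)}\widetilde W_n\big|\le\eta\,r(q)$.*

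*Proof.* Fix $\nu$ and let $g(A)=P_AW_n(\nu)$. This function is nonincreasing in $A$. Lemma 2 gives $W_n\le W_{n+s}\le s\,r(q)+P_{sM(q)}W_n$. Applying $P_A$,
$$0\le g(A)-g(A+sM(q))\le s\,r_\nu(q)\qquad\text{for all }q\text{ and }s\ge0.\tag{4}$$
If $B\preceq A+sM_0$, then $g(B)\ge g(A+sM_0)\ge g(A)-s\bar\ell$. Since $M_0\succ0$, the function $g$ is Lipschitz. By Rademacher's theorem, $Q(A)=-\nabla g(A)$ exists almost everywhere. Monotonicity and (4) give
$$Q(A)\succeq0,\qquad\langle Q(A),M(q)\rangle\le r_\nu(q).\tag{5}$$

Let $0\preceq X\preceq L^2I$. Integrating along segments and using Fubini's theorem,
$$\widetilde W_n(\nu)-P_X\widetilde W_n(\nu)=\int_0^1\frac1{|\mathcal B|}\int_{\mathcal B+sX}\langle Q(A),X\rangle\,dA\,ds .$$
Both $\mathcal B$ and $\mathcal B+sX$ contain $\mathcal B(L^2,\Lambda)$ and lie in $\mathcal B(0,\Lambda+L^2)$. Their symmetric difference therefore lies in $\mathcal E=\mathcal B(0,\Lambda+L^2)\setminus\mathcal B(L^2,\Lambda)$, a set that does not depend on $X$. Its volume satisfies
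$$\frac{|\mathcal E|}{|\mathcal B|}=\Big(1+\frac\eta{8d'}\Big)^{d'}-\Big(1-\frac\eta{8d'}\Big)^{d'}\le\frac\eta2 .$$
With $Q_{\mathcal B}=|\mathcal B|^{-1}\int_{\mathcal B}Q$ and $Q_{\mathcal E}=|\mathcal B|^{-1}\int_{\mathcal E}Q$, we obtain
$$\big|\widetilde W_n(\nu)-P_X\widetilde W_n(\nu)-\langle Q_{\mathcal B},X\rangle\big|\le\langle Q_{\mathcal E},X\rangle .$$
Apply this to $X=\phi\phi^\top$ and take $\mathbb E_q$. Then apply it to $X=M(q)$. The linear terms agree, so the difference in the lemma is at most $2\langle Q_{\mathcal E},M(q)\rangle$. By (5), this is at most $\eta\,r_\nu(q)$. ∎

### C.4 Comparison under a concentrated prior

Let $\Theta_{\rm far}=\{\theta\in\Theta:\|\theta-\vartheta\|>\zeta\}$.

**Lemma 4.** *Let $\hat\pi$ be $K$-efficient. For every $\nu_0\in\mathcal P(\Theta)$, integer $n\ge1$ and policy $\pi$,*
$$R^{\hat\pi(\nu_0)}_{\nu_0}(n)\le(1+\varepsilon)K\,R^\pi_{\nu_0}(n)+15K\bar\ell\,n\,\nu_0(\Theta_{\rm far}).$$

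*Proof.* Let $\bar R^\pi$ and $\bar R^{\hat\pi}$ be the two Bayes regrets with the weight $w_\theta$ replaced by $w_\vartheta$. Put $E_0=\bar\ell\,n\,\nu_0(\Theta_{\rm far})$.

**Step 1: the competitor.** Average Lemma 2(2) over $P_A$ and apply Lemma 3. For every rule $q$ and integer $j\ge1$,
$$\widetilde W_j\le r(q)+P_{M(q)}\widetilde W_{j-1}\le(1+\eta)r(q)+S_q\widetilde W_{j-1}.$$
Given its past, $\pi$ uses some rule in each period. Telescoping along its posteriors gives
$$\widetilde W_n(\nu_0)\le(1+\eta)\bar R^\pi.\tag{6}$$

**Step 2: one period of $\hat\pi$.** Fix $\nu$, and write $\bar q=q_\nu$, $\bar r=r_\nu(\bar q)$ and $M=M(\bar q)$. We claim that
$$\widetilde W_j(\nu)-S_{\bar q}\widetilde W_{j-1}(\nu)\ge\Big(\frac1K-10\eta\Big)\bar r-9\bar\ell\,\nu(\Theta_{\rm far}).\tag{7}$$
The left side is nonnegative by Lemmas 1 and 2(1), so we may assume $\bar r>0$.

All matrices $M(q)$ share the upper left block $\mathbb E[xx^\top]\succ0$. Thus (1) implies $\bar r\le Kr_\nu(q)$. Hence $\lambda(q)=\bar r/(Kr_\nu(q))$ lies in $(0,1]$, and (1) reads $\lambda(q)M(q)\preceq M$.

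Apply Lemma 2(3) with these fixed numbers and $a=1$, and average over $P_A$. Since $A+M\preceq2\Lambda I$ for $A\in\mathcal B$, Lemmas 1 and 3 give
$$\widetilde W_j(\nu)\ge P_M\widetilde W_{j-1}(\nu)+P_{2\Lambda I}\Gamma(\nu)\ge S_{\bar q}\widetilde W_{j-1}(\nu)-\eta\bar r+P_{2\Lambda I}\Gamma(\nu).\tag{8}$$

It remains to bound the last term. Given $z$, draw $p\sim q$, $p'\sim\bar q$ and $\theta_1\sim\nu$ independently. The decomposition
$$p-p^*_\theta=(p-p^*_{\theta_1})+(p^*_{\theta_1}-p')+(p'-p^*_\theta)$$
shows that $\ell_\theta(q)\le3(r_\nu(q)+\bar r+\ell_\theta(\bar q))$. So, uniformly in $q$,
$$\lambda(q)\ell_\theta(q)\le H(\theta):=6\bar r+3\ell_\theta(\bar q),\qquad\int H\,d\nu=9\bar r,\qquad H\le9\bar\ell .$$
Write $f_\theta=f^{2\Lambda I}_\theta$. For every $Y$ and $q$,
$$\int\lambda(q)\ell_\theta(q)f_\theta(Y)\,\nu(d\theta)\ge\frac{\bar r}Kf_\vartheta(Y)-\int H(\theta)\big(f_\vartheta(Y)-f_\theta(Y)\big)^+\nu(d\theta).$$
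Take the infimum over $q$ and integrate over $Y$. The left side becomes $P_{2\Lambda I}\Gamma(\nu)$. By Pinsker's inequality,
$$\int(f_\vartheta-f_\theta)^+\le1\wedge\frac{\sqrt\Lambda\,\|\theta-\vartheta\|}\sigma,$$
which is at most $\eta$ outside $\Theta_{\rm far}$. Therefore
$$P_{2\Lambda I}\Gamma(\nu)\ge\bar r/K-9\eta\bar r-9\bar\ell\,\nu(\Theta_{\rm far}).$$
Together with (8), this proves (7).

**Step 3: summation.** Telescope (7) along the posteriors of $\hat\pi$. The mass $\nu_t(\Theta_{\rm far})$ is a martingale, so (6) yields
$$\frac{1-\varepsilon/4}K\,\bar R^{\hat\pi}\le(1+\eta)\bar R^\pi+9E_0 .$$
Outside $\Theta_{\rm far}$ we have $|w_\theta-w_\vartheta|\le\eta l_\beta$, so each weight is at most $1+\eta$ times the other. Thus
$$R^{\hat\pi}\le(1+\eta)\bar R^{\hat\pi}+E_0,\qquad \bar R^\pi\le(1+\eta)R^\pi+E_0 .$$
Combine the three inequalities. The coefficient of $R^\pi$ is $K(1+\eta)^3/(1-\varepsilon/4)\le(1+\varepsilon)K$. The coefficient of $E_0$ is at most $1+\frac43K(1+\eta)(10+\eta)\le15K$. ∎

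## D Proof of Theorem 1

Fix a competitor $\pi$ and condition on the log. The prior becomes $\nu_0$, and $\pi$ becomes a policy without offline data. Our bound will be uniform in $\nu_0$, so it suffices to prove it conditionally and then average.

Run $\hat\pi$. Write $\phi_t=\phi(z_t,p_t)$ and $G_t=\sum_{s\le t}\phi_s\phi_s^\top$, and define
$$\gamma=\sigma\sqrt{2\log T+d\log(1+TL^2)}+\theta_{\max},\qquad m=L^2\vee\frac{4\gamma^2}{\zeta^2},$$
$$\tau=T\wedge\inf\{t:\lambda_{\min}(G_t)\ge m\}.$$
Note that $m\le C\varepsilon^{-3}\log T$.

**Regret up to $\tau$.** Let $r_t$ be the expected regret of period $t$ given the past. For any $\vartheta$ we have $r_t\le(u_\beta/l_\beta)\,r^\vartheta_{\nu_{t-1}}(q_{\nu_{t-1}})$. So (1) with $q=q_0$ gives
$$M(q_{\nu_{t-1}})\succeq c_0r_tI,\qquad c_0=\frac{l_\beta\lambda_0}{Ku_\beta\bar\ell}.$$
Put $U_t=G_t+mI$. Since $m\ge L^2$, the Sherman–Morrison formula gives
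$$\operatorname{tr}U_{t-1}^{-1}-\operatorname{tr}U_t^{-1}=\frac{\phi_t^\top U_{t-1}^{-2}\phi_t}{1+\phi_t^\top U_{t-1}^{-1}\phi_t}\ge\frac12\,\phi_t^\top U_{t-1}^{-2}\phi_t .$$
For $t\le\tau$ we have $\lambda_{\min}(U_{t-1})<2m$. The conditional mean of the right side is then at least $c_0r_t/(8m^2)$. The trace starts at $d/m$ and stays positive, so
$$\mathbb E\sum_{t\le\tau}r_t\le8dm/c_0.\tag{9}$$

**Regret after $\tau$.** Let $\hat\theta_t=(I+G_t)^{-1}\sum_{s\le t}\phi_sD_s$. The self-normalized bound [1, Theorem 2] states that, for each $\theta$ and any adaptive design, with probability at least $1-\delta$,
$$\|(I+G_t)^{1/2}(\hat\theta_t-\theta)\|\le\sigma\sqrt{2\log(1/\delta)+\log\det(I+G_t)}+\theta_{\max}\quad\text{for all }t .$$
For $\delta=1/T$ and $t\le T$, the right side is at most $\gamma$.

Let $\vartheta$ be a point of $\Theta$ nearest to $\hat\theta_\tau$. On the event above, $\tau<T$ implies $\|\vartheta-\theta\|\le2\gamma/\sqrt m\le\zeta$. Hence
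$$\mathbb E\big[\mathbf 1\{\tau<T\}\,\nu_\tau(\Theta_{\rm far})\big]\le1/T .$$

On $\{\tau<T\}$, apply Lemma 4 with prior $\nu_\tau$, center $\vartheta$ and $n=T-\tau$. As the competitor, use the first $n$ periods of a fresh run of $\pi$. Its regret is at most $R^\pi_{\nu_\tau}(T)$. This quantity is linear in $\nu_\tau$, so its mean is $R^\pi_{\nu_0}(T)$. Adding (9),
$$R^{\hat\pi(\nu_0)}_{\nu_0}(T)\le(1+\varepsilon)K\,R^\pi_{\nu_0}(T)+8dm/c_0+15K\bar\ell .$$
Average over the log and take the infimum over $\pi$. ∎

## E Proofs of Theorems 2 and 4

Fix $\nu$, $\vartheta$, a rule $q$ and a vector $(a,b)$. Let $\bar p(z)$ and $v(z)$ be the mean and variance of $p^*_\theta(z)$ under $\nu$. Put $g=b^\top y$ and $h=a^\top x+g\,\bar p(z)$. The quadratic form of $M(q)$ at $(a,b)$ is
$$I(q)=\mathbb E_q\big(h+g\,(p-\bar p)\big)^2 .$$

**Theorem 2.** Let $v=\mathbb E[w_\vartheta v(z)]$ and $e=\mathbb E_q[w_\vartheta(p-\bar p)^2]$. Then $r_\nu^\vartheta(q)=v+e$ and $r_\nu^\vartheta(q_\nu)=2v$. If $v=0$, condition (1) is trivial, so assume $v>0$.

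Since $w_\vartheta$ is a positive multiple of $|y|$, there is $c>0$ with $cw_\vartheta\le y^2\le\chi cw_\vartheta$. Under TS, $p-\bar p$ has conditional mean zero, so
$$I(q_\nu)\ge\mathbb Eh^2+cb^2v .$$
The Minkowski and Cauchy–Schwarz inequalities give
$$I(q)\le\Big(\sqrt{\mathbb Eh^2}+\sqrt{\chi cb^2e}\Big)^2\le\big(\mathbb Eh^2+cb^2v\big)\Big(1+\frac{\chi e}v\Big).$$
Hence $2v\,I(q)\le2\chi(v+e)\,I(q_\nu)$, which is (1) with $K=2\chi$. The displayed bound of Theorem 2 follows from (2) with $\varepsilon=1\wedge(\log T/\mathrm{OPT})^{1/4}$. ∎

**Theorem 4.** Now let $v=\mathbb E\,v(z)$ and $e=\mathbb E_q(p-\bar p)^2$, without weights. Again we may assume $v>0$.

The probe probability is $\delta=2v/(u-l)^2\le1/2$, and the decision to probe is independent of $z_t$ and $\tilde\theta$. A probe has mean squared distance at most $(u-l)^2/2$ from any point of $[l,u]$. Therefore
$$r^\vartheta_\nu(q_\nu)\le u_\beta\big(2v+\delta(u-l)^2/2\big)=3u_\beta v,\qquad r_\nu^\vartheta(q)\ge l_\beta(v+e).$$
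By (3),
$$I(q_\nu)\ge(1-\delta)\,\mathbb Eh^2+\delta\,\frac{(u-l)^2}4\,\mathbb Eg^2\ge\frac12\big(\mathbb Eh^2+v\,\mathbb Eg^2\big).$$
The definition of $\kappa$ gives $g^2\le\kappa\,\mathbb Eg^2$ pointwise, and $\kappa\ge1$. As before,
$$I(q)\le\big(\mathbb Eh^2+v\,\mathbb Eg^2\big)\Big(1+\frac{\kappa e}v\Big)\le2\kappa\,\frac{v+e}v\,I(q_\nu).$$
Multiplying by $3u_\beta v$ gives (1) with $K=6\kappa u_\beta/l_\beta$. ∎

## F Proofs of Theorems 3 and 5

Both proofs use the same family. Let $x=y$ be a uniformly random standard basis vector of $\mathbb R^k$, and call its index $i$ the segment. Take $\Theta=[2,3]^k\times[-2,-1]^k$, $\sigma=1$ and $N=0$. Then $[l,u]=[1/2,3/2]$.

Given $s_1,\dots,s_k\in(0,1]$, the prior is uniform on two parameters. The first has $(\alpha_i,\beta_i)=(2,-1)$ for all $i$, and the second has $(\alpha_i,\beta_i)=(2+s_i,-1-s_i)$. In segment $i$, their optimal prices are $1$ and $1-\Delta_i$, where
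$$\Delta_i=\frac{s_i}{2+2s_i}\in[s_i/4,\ s_i/2].$$
A price $p$ in segment $i$ adds $s_i^2(1-p)^2/2$ to the Kullback–Leibler divergence between the two laws of the history. If the total divergence is at most $\mathrm{KL}$, Pinsker's inequality shows that $\tilde\theta$ is the wrong parameter with probability at least $(1-\sqrt{\mathrm{KL}/2})/2$ in every period.

**Theorem 3.** Take $k=1$ and $s_1=T^{-1/3}$. TS posts only $1$ or $1-\Delta_1$, so $\mathrm{KL}\le Ts_1^4/8\to0$. Its regret is at least $(1-o(1))T\Delta_1^2/2=\Omega(T^{1/3})$. The constant price $1-\Delta_1/2$ has regret at most $(1+s_1)T\Delta_1^2/4$. ∎

**Theorem 5.** Put $s=T^{-1/4}$, $s_1=k^{1/4}s$, and $s_i=s$ for $i\ge2$. Averaging over the segment, $\mathbb Es_i^4\le2s^4$ and $\mathbb Es_i^2\le2s^2$.

Sampled prices contribute at most $\mathbb Es_i^4/8\le s^4/4$ to the divergence per period. A probe has probability at most $\mathbb E\Delta_i^2\le s^2/2$, and it contributes $\mathbb Es_i^2/8\le s^2/4$. So $\mathrm{KL}\le1/2$ for both algorithms. In each period they post the wrong parameter's price with probability at least $1/8$, at a cost of at least $s^2/16$. Their regret is therefore at least $\sqrt T/128$.

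The competitor posts $3/2$ in segment 1 and $1$ elsewhere, until segment 1 has appeared $n=\lceil32s_1^{-2}\log k\rceil$ times. This takes at most $kn$ periods in expectation. It then commits to the parameter whose mean is closer to the average of those $n$ demands. The error probability is at most $e^{-ns_1^2/32}\le1/k$. Since $ks^2\le1$, its regret is at most
$$2n+\frac{kns^2}2+\frac{Ts^2}k\le3n+\frac{\sqrt T}k\le C_0\sqrt{T/k}\,\log k.\qquad∎$$

## G Proof of Theorem 6

We use Ky Fan's inequality [10]. Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f:X\times X\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second, with $f(\mu,\mu)\le0$ for all $\mu$. Then some $\mu\in X$ satisfies $f(\mu,\mu')\le0$ for all $\mu'\in X$.

Take $X=\mathcal P(\Theta^2)$ and
$$f(\mu,\mu')=R^{\hat\pi(\mu)}_{\mu'}(T)-(1+\varepsilon)K\,R^\pi_{\mu'}(T)-C\varepsilon^{-3}\log T .$$
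This function is affine in $\mu'$, and $f(\mu,\mu)\le0$ by (2). It remains to check continuity in $\mu$.

Gaussian likelihoods are positive and continuous. So the updated belief $\nu^+(\nu,z,p,D)$ is defined for all observations, and it is jointly continuous in $(\nu,p,D)$. For both algorithms, $q_\nu(\cdot\mid z)$ is weakly continuous in $\nu$.

Fix the true $\theta$, and let $F_n(\nu)$ be the regret of $n$ periods started from belief $\nu$. Then $F_0=0$ and
$$F_n(\nu)=\mathbb E_{z,\xi}\int\Big[w_\theta(z)(p-p^*_\theta(z))^2+F_{n-1}\big(\nu^+(\nu,z,p,\phi(z,p)^\top\theta+\xi)\big)\Big]q_\nu(dp\mid z).$$
Suppose $F_{n-1}$ is continuous. For fixed $(z,\xi)$, the bracket is then continuous on the compact set $\mathcal P(\Theta)\times[l,u]$, so the inner integral is continuous in $\nu$. By bounded convergence, $F_n$ is continuous.

For each realized log, $\nu_0$ is continuous in $\mu$. Bounded convergence now shows that $f(\cdot,\mu')$ is continuous. Apply Ky Fan's inequality and let $\mu'$ range over point masses. ∎

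## H Proof of Theorem 7

We first construct one competitor that is good at every scale. Its last two stages are the test of RCO3 [24]. Its first stage chooses the length of that test from the data.

**Lemma 5.** *There is a policy $\pi$, not depending on $V$, with $R^\pi_{\mu_V}(T)\le C\rho(V)\log T$ for all $V\in[0,V_0]$.*

Apply (2) with $\varepsilon=1$ to $\mu^\star$, and multiply by the normalizing constant $\sum_j1/\rho(V_j)\le J+1$. By Lemma 5,
$$\sum_{j=0}^J\frac{R^{\hat\pi(\mu^\star)}_{\mu_{V_j}}(T)}{\rho(V_j)}\le C(J+1)\log T\le C\log^2T .$$
All terms are nonnegative, so the theorem holds at each $V_j$.

If $V_{j+1}\le V\le V_j$, then $\mu_V\le2\mu_{V_j}$ as measures and $\rho(V_j)\le2\rho(V)$. This gives the claim for such $V$.

If $V<V_J$, compare $\theta'+V\omega$ with $\theta'+V_J\omega$. They are within $T^{-3/2}$ of each other, so the laws of the history are within $C/T$ in total variation. The one-period loss is bounded and Lipschitz in $\theta$, so the two regrets differ by at most $C$. Since $\rho(V_J)\le2\rho(V)$ and $\rho\ge1$, the theorem follows. ∎

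### H.1 Proof of Lemma 5

After $n$ periods of $q_0$, the estimator $\check\theta=(nM_0)^{-1}\sum\phi_tD_t$ is an average of i.i.d. sub-Gaussian vectors with mean $\theta$. Hence $\mathbb E\|\check\theta-\theta\|^2\le C/n$. For a large enough constant $C_1\ge2$, we also have, with probability at least $1-1/T$,
$$\|\check\theta-\theta\|\le b_n:=C_1\sqrt{\log T/n}.$$
Let ETC be the policy that does this with $n=\lceil\sqrt T\rceil$ and then prices for a point of $\Theta$ nearest to $\check\theta$. Its regret is at most $C\sqrt T$. This proves the lemma when $\lambda_{\min}(\hat\Sigma)\le\sqrt T$, so assume the opposite.

Let $\vartheta$ be a point of $\Theta$ nearest to the offline least-squares estimate. Then $\mathbb E\|\vartheta-\theta'\|^2\le C/\lambda_{\min}(\hat\Sigma)$. Put
$$\Delta=\|\theta-\vartheta\|,\qquad\psi=\mathbb E_z\,\phi(z,p^*_\vartheta(z)),\qquad a=\psi^\top(\theta-\vartheta).$$
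We have $|a|\le L\Delta$. Demand at the optimal price is half the baseline, so $\psi^\top\vartheta\ge l_\alpha/2$ and $\|\psi\|\ge l_\alpha/(2\theta_{\max})$. Posting $p^*_\vartheta$ costs at most $C\Delta^2$ per period.

The policy runs the following stages until the horizon ends.

1. Post $p^*_\vartheta$. Let $\hat a_t$ be the running mean of the residuals $D_t-\phi_t^\top\vartheta$. Stop when $|\hat a_t|\ge2b_t$, and call the final value $\hat a$.
2. Play $q_0$ for $n=\lceil\sqrt T\wedge T\hat a^2\rceil$ periods, and compute $\check\theta$ from them.
3. If $\|\check\theta-\vartheta\|\le2b_n$, post $p^*_\vartheta$ for the remaining periods. Otherwise run ETC afresh.

Condition on $(\theta',\theta)$ and the log. The residuals in stage 1 are i.i.d. and sub-Gaussian with mean $a$. Enlarging $C_1$ if needed, with probability at least $1-2/T$ we have both $|\hat a_t-a|\le b_t$ throughout stage 1 and $\|\check\theta-\theta\|\le b_n$. The complementary event adds at most $C$ to the regret. We bound each stage on the good event.

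*Stage 1* ends once $3b_t\le|a|$ at the latest. Since $\Delta$ is bounded, it costs at most $C\log T\,\big(1+(T\Delta^2\wedge a^{-2})\big)$. If it stops, then $\frac23|a|\le|\hat a|\le2|a|$.

*Stage 2* costs at most $Cn\le C\big(1+(\sqrt T\wedge T\Delta^2)\big)$.

*Stage 3* has two branches. If it runs ETC, then $\Delta>b_n$, so $T\Delta^2\ge T/n\ge\sqrt T/2$. The cost $C\sqrt T$ is then at most $C(\sqrt T\wedge T\Delta^2)$. If it keeps $p^*_\vartheta$, the cost is at most $CT\Delta^2$, and $\Delta\le3b_n$ implies $T\Delta^2\le C\log T\,(\sqrt T\vee a^{-2})$.

In all cases, the conditional regret is at most
$$C\log T\,\Big[1+(T\Delta^2\wedge\sqrt T)+(T\Delta^2\wedge a^{-2})\Big].$$

Now average under $\mu_V$. We have $\Delta^2\le2V^2+2\|\vartheta-\theta'\|^2$. So we may replace $\Delta$ by $V$ in the bracket, at the price of a constant factor and an additive $CT/\lambda_{\min}(\hat\Sigma)$.

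For $V>0$, condition on $\theta'$ and the log. Then $a$ equals $V\psi^\top\omega$ plus a constant, so its density is at most $C/V$. Thus
$$\mathbb E\big[TV^2\wedge a^{-2}\big]\le\frac CV\int_{\mathbb R}\big(TV^2\wedge s^{-2}\big)\,ds=4C\sqrt T .$$
The same expectation is at most $TV^2$ for every $V\ge0$. Therefore
$$R^\pi_{\mu_V}(T)\le C\log T\,\Big[1+(TV^2\wedge\sqrt T)+\frac T{\lambda_{\min}(\hat\Sigma)}\Big]\le C\rho(V)\log T,$$
where the last step uses $\lambda_{\min}(\hat\Sigma)>\sqrt T$. ∎
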